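\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCcap}{\mathcal{ALC}^{\cap}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Nm}{\mathsf{N}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\Tests}{\mathsf{Tests}}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\ent}{\models_{(\mathrm{fin})}}
\newcommand{\nent}{\not\models_{(\mathrm{fin})}}
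\newcommand{\ExpTime}{\textsc{ExpTime}}

\title{Querying Without Spoilers: A Short Reduction from Entailment of
Unions of Conjunctive Queries to Satisfiability\\
in Locally-Forward Description Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bednarczyk showed that in every locally-forward description logic extending
$\ALCcap$ with polynomial overhead, entailment of unions of conjunctive
queries reduces to exponentially many satisfiability checks of polynomial
size. The same holds over finite models if the logic is finitary
locally-forward. We give a short, self-contained proof of both statements.
It rests on one lemma: whenever a query holds in a locally forest-like
interpretation, it follows logically from the true members of a fixed,
polynomially long list of tests. The proof needs no splittings, spoilers or
super-spoilers, and no comparison of different fork rewritings.
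\end{abstract}

\section{Preliminaries}

Our setting is that of~\cite{Bed21}. For background on description logics
(DLs) see~\cite{BHLS17}.

\paragraph*{DLs.}
Concepts of $\ALCcap$ are formed from concept names, $\top$ and $\bot$ by
means of $\neg C$, $C\sqcap D$ and $\exists R.C$. Here $R$ is a non-empty
finite set of role names, interpreted as their intersection. Axioms have the
form $C\sqsubseteq D$, $C(a)$, $r(a,b)$ or $\neg r(a,b)$, with the usual
semantics. Different individual names may denote the same element. We write
$\ind(\cK)$ for the non-empty set of individual names in a knowledge base
(KB) $\cK$. An element of an interpretation $\cI$ is \emph{$\Nm$-named} if it
equals $a^{\cI}$ for some $a\in\Nm$.

An \emph{abstract DL} is a logic $\cL$ that extends $\ALCcap$ with at most
polynomial overhead. As in~\cite{Bed21}, this is used as follows: from an
$\cL$-KB $\cK$ and a finite set $\Gamma$ of $\ALCcap$-axioms one obtains in
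polynomial time an $\cL$-KB $\cK\cup\Gamma$, whose models are the common
models of $\cK$ and $\Gamma$.

\paragraph*{Graphs.}
A pair $(d,e)$ in the interpretation of some role name is an \emph{edge}, and
$d$ is then a \emph{predecessor} of $e$. Cycles are always directed, and
loops count as cycles. The \emph{$n$-neighbourhood} of $d$ is the
substructure induced by the elements at undirected distance at most $n$
from~$d$. A structure is a \emph{forward forest} if its domain can be
arranged into rooted trees so that each edge either goes from a node to one
of its children or joins two (possibly equal) roots. A \emph{forward tree} is
a connected forward forest with one root and no loop.\footnote{Loop-freeness
of trees is tacit in~\cite{Bed21}, where Lemma~2.6 would otherwise fail for
the query $r(x,x)$. Roots of forests may carry loops.}
A \emph{homomorphism} is a map preserving all concept names and role names.

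\paragraph*{Queries.}
A \emph{conjunctive query} (CQ) is a conjunction of atoms $A(x)$ and
$r(x,y)$, where $A$ is a concept name, $r$ is a role name and $x,y$ are
variables. A \emph{UCQ} is a disjunction of CQs. A \emph{match} of a CQ in
$\cI$ is an assignment that makes all its atoms true, and $\cI\models q$
means that some disjunct of $q$ has a match in~$\cI$. The \emph{components}
of $q$ are the connected components of its disjuncts. A CQ has a match iff
each of its components has one. We write $\cK\ent q$ if $q$ holds in all
(finite) models of $\cK$. The number of atoms of $q$ is $|q|$, and names
count as single symbols. A statement containing ``(finite)'' or the like is
to be read twice, once with all such words and once with none.

\paragraph*{Decision problems.}
The (finite) entailment problem asks whether $\cK\ent q$. Lutz~\cite{Lut08}
introduced spoilers to place CQ entailment for $\mathcal{ALCHQ}$ in
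\ExpTime. For $\mathcal{ALCH}$ the same bound was obtained with
knots~\cite{OSE08,ELOS09}, which assemble possibly infinite countermodels
from pieces tailored to the logic. Spoilers were applied to
$\mathcal{ALCSCC}$ in~\cite{BBR20}. Bednarczyk~\cite[Thm.~2.25]{Bed21} then
turned them into a reduction to satisfiability that works for all (finitary)
locally-forward DLs, and this is the theorem we reprove. A journal account,
with sufficient conditions for being locally-forward, is due to Bednarczyk
and Rudolph~\cite{BR23}.

\section{From entailment to satisfiability in locally-forward DLs}

The logics in question are defined as follows~\cite[Defs.~2.1--2.3]{Bed21}.

\begin{definition}\label{def:lf}
An interpretation is \emph{$(n,\Nm)$-lff-like} if each of its
$n$-neighbourhoods is a forward tree, or a forward forest whose roots are
exactly its $\Nm$-named elements. An abstract DL $\cL$ is \emph{(finitary)
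locally-forward} if for every $\cL$-KB $\cK$, every (finite) model $\cI$ of
$\cK$ and every $n$, there is a (finite) $(n,\ind(\cK))$-lff-like model of
$\cK$ whose $n$-neighbourhoods map to $\cI$ by homomorphisms respecting the
names in $\ind(\cK)$.
\end{definition}

We shall use the existence of these models, but not the homomorphisms. About
their shape we need only the following.

\begin{fact}\label{fact:base}
Every $n$-neighbourhood $\cF$ in an $(n,\Nm)$-lff-like interpretation has a
\emph{base}, that is, a set $B$ of $\Nm$-named elements such that,
within $\cF$:
\begin{itemize}\itemsep0em
\item[(B1)] all predecessors of elements of $B$ belong to $B$;
\item[(B2)] every element outside $B$ has at most one predecessor and lies on
no cycle.
\end{itemize}
\end{fact}
\begin{proof}
Take $B=\emptyset$ if $\cF$ is a forward tree, and the set of roots
otherwise.
\end{proof}

From now on we fix an abstract DL $\cL$, an $\cL$-KB $\cK$ and a UCQ $q$, and
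put $\Nm:=\ind(\cK)$.

\subsection{An informal outline and the origin of the ideas}

We list polynomially many positive statements, called \emph{tests}, whose
negations are $\ALCcap$-axioms (Step~I). If $q$ holds in an lff-like
interpretation, then it follows from the tests true there (Step~II). To find
a countermodel it is therefore enough to choose a set of tests that does not
imply $q$, forbid all other tests, and check satisfiability (Steps~III
and~IV).

The ingredients have known sources. The concepts in the tests come from
rolling up trees~\cite{HT00}. The quotient in Step~I is Lutz's maximal fork
rewriting, and the insight that its subtrees suffice is his~\cite{Lut08}. Our
negated tests are essentially the axioms listed
in~\cite[Lemma~2.21]{Bed21}. Describing the quotient by a least equivalence
relation follows Lutz, Toman and Wolter~\cite{LTW09}. Guessing which small
queries hold, and asking whether the guess implies $q$, occurs in the
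translation into disjunctive Datalog by Bienvenu, ten Cate, Lutz and
Wolter~\cite{BCLW13}. Step~III uses the canonical database of Chandra and
Merlin~\cite{CM77}.

What we contribute is the way of combining them, which saves work in two
places. First, the spoiler proof describes all possible matches
syntactically, as splittings of fork rewritings, and shows that the
description is sound and complete~\cite[Lemma~2.15]{Bed21}. We need no such
description, since our algorithm just evaluates $q$ on a small database.
Second, that proof bounds the size of super-spoilers afterwards, by comparing
all fork rewritings with the maximal one. The lemmas for this are imported
from Lutz~\cite[Lemmas~2.9 and~2.16]{Bed21}. Here the list of tests is short
by construction, and the few lines of Lemma~\ref{lem:dichotomy} replace the
comparison. The proof of the main theorem relies on no cited result.

\subsection{Step I: Tests}

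Let $p$ be a component of $q$. Call an equivalence relation $\approx$ on its
variables \emph{fork-closed} if
\[
r(x,y)\in p,\quad s(x',y')\in p\quad\text{and}\quad y\approx y'
\qquad\text{imply}\qquad x\approx x'.
\]
There is a least such relation, denoted $\sim$. It is computed in polynomial
time by starting from equality and merging two classes whenever the rule
forces it. The equivalence classes of $\sim$ are the \emph{classes} of $p$.

Write $X\to Y$, and call $X$ a \emph{parent} of $Y$, if $p$ has an atom
$r(x,y)$ with $x\in X$ and $y\in Y$. Fork-closedness says precisely that
\emph{every class has at most one parent}. For a class $Y$ that has a parent,
let
\[
R_Y:=\{\,r \mid r(x,y)\in p\text{ for some $x$ and some }y\in Y\,\}.
\]
A class is \emph{acyclic} if no $\to$-cycle is reachable from it. For acyclic
$X$ we define, recursively,
\[
C_X\ :=\ \bigsqcap_{A(x)\in p,\ x\in X} A\ \ \sqcap\ \
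\bigsqcap_{X\to Y}\exists R_Y.C_Y ,
\]
reading an empty conjunction as $\top$.

\begin{definition}\label{def:tests}
The set $\Tests$ consists of the following statements, for all components $p$
of $q$ and all $a,b\in\Nm$:
\begin{itemize}\itemsep0em
\item[(T1)] $A(a)$ and $r(a,b)$, for the concept names $A$ and role names $r$
occurring in $p$;
\item[(T2)] $(\exists R_X.C_X)(a)$, for each acyclic class $X$ of $p$ that
has a parent;
\item[(T3)] ``$C_X$ is non-empty'', for each acyclic class $X$ of $p$.
\end{itemize}
\end{definition}

The negation $\neg t$ of a test $t$ is an $\ALCcap$-axiom, namely
$(\neg A)(a)$, $\neg r(a,b)$, $(\neg\exists R_X.C_X)(a)$ or
$C_X\sqsubseteq\bot$.

\begin{fact}\label{fact:size}
There are at most $4|q||\Nm|^2$ tests. Each has size $O(|q|)$, and they can
be listed in polynomial time.
\end{fact}
\begin{proof}
The three kinds contribute at most $|q||\Nm|^2$, $|q||\Nm|$ and $2|q|$ tests.
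Since parents are unique, the classes reachable from an acyclic class $X$
form a tree. Hence each atom is used at most once in building $C_X$.
\end{proof}

\begin{example}
The query $A(x)\wedge r(x,z)\wedge s(y,z)$ has the classes $X=\{x,y\}$ and
$Z=\{z\}$, with $C_Z=\top$ and $C_X=A\sqcap\exists\{r,s\}.\top$. Consider a
match in a neighbourhood with base $B$. If $z$ lands in $B$, then so do $x$
and $y$, possibly on different elements, and tests (T1) record the match.
Otherwise $x$ and $y$ land on one element. The match is recorded by (T1) and
(T2) if that element is in $B$, and by (T3) if it is not.
\end{example}

\subsection{Step II: Transferring matches}

The behaviour seen in the example is general: a match can separate equivalent
variables only inside the base.

\begin{lemma}\label{lem:dichotomy}
Let $\pi$ be a match of a component $p$ in a neighbourhood with base $B$.
Then each class $X$ of $p$ is either \emph{inner}, meaning that $\pi$ maps
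$X$ into $B$, or \emph{outer}, meaning that $\pi$ maps all of $X$ to a single
element $\pi(X)\notin B$.
\end{lemma}
\begin{proof}
Let $x\approx x'$ hold if $\pi(x)=\pi(x')$ or both $\pi(x),\pi(x')\in B$.
This is an equivalence relation, and the lemma asserts that it contains
$\sim$. So it suffices to check that it is fork-closed. Let
$r(x,y),s(x',y')\in p$ and $y\approx y'$. If $\pi(y),\pi(y')\in B$, then
$\pi(x),\pi(x')\in B$ by~(B1). Otherwise $\pi(y)=\pi(y')\notin B$, and
$\pi(x)=\pi(x')$ by~(B2).
\end{proof}

We come to the central lemma.

\begin{lemma}\label{lem:transfer}
Let $\cI$ be $(|q|,\Nm)$-lff-like, and let $\cJ$ be any interpretation that
satisfies all tests true in $\cI$. Then $\cI\models q$ implies
$\cJ\models q$.
\end{lemma}
\begin{proof}
It suffices to turn a match $\pi$ of a component $p$ in $\cI$ into a match
$h$ of $p$ in $\cJ$. As $p$ is connected and has at most $|q|$ atoms, $\pi$
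is a match in some $|q|$-neighbourhood. Fix a base $B$ of this neighbourhood
(Fact~\ref{fact:base}), and for each $d\in B$ a name $a_d\in\Nm$ with
$a_d^{\cI}=d$. By Lemma~\ref{lem:dichotomy} every class is inner or outer,
and we use the same words for its variables.

If $X$ is outer and $X\to Y$, then $Y$ is outer by~(B1). Moreover
$(\pi(X),\pi(Y))\in r^{\cI}$ for all $r\in R_Y$, because $X$ is the only
parent of $Y$. Hence outer classes are acyclic by~(B2), and induction along
the definition of $C_X$ gives
\begin{equation}\label{eq:rolled}
\pi(X)\in C_X^{\cI}\qquad\text{for every outer class }X.
\end{equation}

For inner variables $x$ put $h(x):=a_{\pi(x)}^{\cJ}$. Then go through the
outer classes, parents first, and send all variables of the current class $Y$
to one element $h(Y)$, chosen so that
\begin{equation}\label{eq:goal}
h(Y)\in C_Y^{\cJ}\qquad\text{and}\qquad
(h(x),h(Y))\in r^{\cJ}\ \text{ for all } r(x,y)\in p \text{ with } y\in Y.
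\end{equation}
Such an element exists in each of the three possible cases.
\begin{itemize}\itemsep0em
\item \emph{$Y$ has no parent.} By~\eqref{eq:rolled} the test ``$C_Y$ is
non-empty'' holds in $\cI$, hence in $\cJ$. Any element of $C_Y^{\cJ}$ will
do.
\item \emph{$Y$ has an outer parent $X$.} We already have
$h(X)\in C_X^{\cJ}$, and $\exists R_Y.C_Y$ is a conjunct of $C_X$. Take a
witness for this conjunct.
\item \emph{$Y$ has an inner parent.} By~(B2), all atoms $r(x,y)\in p$ with
$y\in Y$ have the same value $\pi(x)=d\in B$, and so the same value
$h(x)=a_d^{\cJ}$. By~\eqref{eq:rolled}, the element $\pi(Y)$ witnesses the
test $(\exists R_Y.C_Y)(a_d)$ in $\cI$. Take a witness for this test
in~$\cJ$.
\end{itemize}
By~\eqref{eq:goal}, $h$ satisfies all atoms $A(y)$ and $r(x,y)$ in which $y$
is outer. By~(B1), every other atom has only inner variables. Replacing each
variable $x$ in it by $a_{\pi(x)}$ gives a test (T1) that holds in $\cI$ and
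hence in $\cJ$. So $h$ satisfies these atoms as well.
\end{proof}

\subsection{Step III: Guessing the true tests}

Whether a set of tests implies $q$ can be read off one small interpretation.

\begin{lemma}\label{lem:database}
For each $S\subseteq\Tests$ one can construct in polynomial time a finite
interpretation $\cD_S$ that satisfies $S$ and has a homomorphism into every
interpretation satisfying $S$.
\end{lemma}
\begin{proof}
In $S$, replace each test ``$C$ is non-empty'' by $C(z)$, with a fresh
element $z$. Then apply the following rules as long as possible: delete
$\top(u)$; replace $(C\sqcap D)(u)$ by $C(u)$ and $D(u)$; replace
$(\exists R.C)(u)$ by $C(z)$ and all $r(u,z)$ with $r\in R$, for a fresh $z$.
After $O(|S||q|)$ steps only atoms remain. Let $\cD_S$ consist of the names
in $\Nm$, each denoting itself, and the fresh elements, with exactly these
atoms true. Other individual names are interpreted arbitrarily.

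Reading the rules backwards shows $\cD_S\models S$. If $\cI\models S$, start
from $a\mapsto a^{\cI}$ and follow the rules forwards, sending each fresh
element to a witness in $\cI$ of the statement that created it. This yields a
homomorphism.
\end{proof}

For $S\subseteq\Tests$ let
$\cK_S:=\cK\cup\{\neg t\mid t\in\Tests\setminus S\}$. This is an $\cL$-KB
with $\ind(\cK_S)=\Nm$.

\begin{lemma}\label{lem:reduction}
Let $\cL$ be (finitary) locally-forward. Then $\cK\nent q$ iff there is an
$S\subseteq\Tests$ such that $\cD_S\not\models q$ and $\cK_S$ is (finitely)
satisfiable.
\end{lemma}
\begin{proof}[Proof ($\Rightarrow$)]
Let $\cI$ be a (finite) model of $\cK$ with $\cI\not\models q$, and let $S$
be the set of tests true in $\cI$. Then $\cI\models\cK_S$. Also
$\cD_S\not\models q$, since a match in $\cD_S$, composed with the
homomorphism of Lemma~\ref{lem:database}, would be a match in $\cI$.
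\end{proof}
\begin{proof}[Proof ($\Leftarrow$)]
By Definition~\ref{def:lf}, $\cK_S$ has a (finite) $(|q|,\Nm)$-lff-like model
$\cI$. Every test true in $\cI$ belongs to $S$, so it is true in $\cD_S$. As
$\cD_S\not\models q$, Lemma~\ref{lem:transfer} with $\cJ=\cD_S$ gives
$\cI\not\models q$. Since $\cI\models\cK$, we get $\cK\nent q$.
\end{proof}

\subsection{Step IV: The decision procedure}

It remains to try all sets $S$.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Deciding $\cK\ent q$ for a (finitary) locally-forward $\cL$}
\label{alg:main}
\KwIn{An $\cL$-KB $\cK$ and a UCQ $q$.}
\ForEach{$S\subseteq\Tests$}{
  \lIf{$\cD_S\not\models q$ and $\cK_S$ is (finitely) satisfiable}
      {\Return \texttt{False}}
}
\Return \texttt{True}\;
\end{algorithm}

As usual, time bounds are positive and non-decreasing, and an exponential
function is one of the form $2^{f}$ for a polynomial $f$.

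\begin{theorem}[{\cite[Thm.~2.25]{Bed21}}]\label{thm:main}
Let $\cL$ be a (finitary) locally-forward abstract DL whose (finite) KB
satisfiability problem can be solved in time $\SAT_{\cL}(\cdot)$. Then,
given an $\cL$-KB $\cK$ and a UCQ $q$, one can decide whether $\cK\ent q$ in
time
\[
\mathsf{exp}(|\cK|+|q|)\cdot
\SAT_{\cL}\bigl(\mathsf{poly}(|\cK|+|q|)\bigr),
\]
for some exponential function $\mathsf{exp}$ and some polynomial
$\mathsf{poly}$.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:main} is correct by Lemma~\ref{lem:reduction}. By
Fact~\ref{fact:size} and Lemma~\ref{lem:database}, it runs through at most
$2^{4|q||\Nm|^2}$ sets $S$, and builds each $\cK_S$ and $\cD_S$ in polynomial
time. Each satisfiability check thus takes time
$\SAT_{\cL}(\mathsf{poly}(|\cK|+|q|))$. Since $q$ has at most $2|q|$
variables and $\cD_S$ has polynomially many elements, trying all assignments
decides $\cD_S\models q$ in exponential time.
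\end{proof}

\begin{corollary}
If a (finitary) locally-forward abstract DL has its (finite) KB
satisfiability problem in \ExpTime, then its (finite) CQ and UCQ entailment
problems are \ExpTime-complete.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, an $\ALC$-KB
is (finitely) unsatisfiable iff it (finitely) entails $A(x)$ for a fresh
concept name $A$. Satisfiability of $\ALC$-KBs is \ExpTime-hard and coincides
with finite satisfiability~\cite{BHLS17}.
\end{proof}

The applications in~\cite[Thm.~2.27]{Bed21}, to
$\mathcal{ALCH}b_{\mathsf{reg}}\mathcal{Q}$ and to finite entailment in
$\mathcal{ALCSCC}$, combine this corollary with facts about the models and
the satisfiability problems of those two logics. These facts are quoted there
from earlier work, and we do not reprove them.

\end{document}
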